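\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vml}{\widehat{v}_{\mathrm{ML}}}
\DeclareMathOperator{\Bin}{Bin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Optimal rumor source obfuscation\\ against multiple independent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'acz and Richey showed that if a rumor spreads on the $d$-regular tree by adaptive diffusion, then two independent snapshots at time $t$ reveal its source with probability at least of order $1/t$, and three reveal it with constant probability. Can other protocols do better? We answer their question for two classes of protocols, each defined by a symmetry alone. (1) Among protocols invariant under all automorphisms of the tree, the least possible detection probability is asymptotic to $\frac{d-1}{d}\cdot\frac4t$ for two snapshots, and it converges to an explicit binomial probability for each number $k\ge3$ of snapshots. One protocol attains all of these values. (2) Among protocols invariant only under the automorphisms that preserve a proper $d$-edge-coloring, the least possible detection probability has order $\min\{1,\sqrt{k}/t\}$ for all $k\ge2$. The adversary thus needs order $t^2$ snapshots instead of three. The second result holds for translation-invariant protocols on every Cayley graph of an infinite hyperbolic group.
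\end{abstract}

\section{Introduction}\label{sec:intro}

The set of nodes that a message has reached carries information about its author, and this information accumulates when the author sends several messages. We study how much of it a spreading protocol must give away. Our main example of a network is the infinite $d$-regular tree $\T_d$, with $d\ge3$.

\textbf{Rumor source detection.}
For the susceptible-infected model on $\T_d$, Shah and Zaman~\cite{SZ11,SZ16} proved that one snapshot of the infected set identifies the source with probability bounded away from zero. Wang et al.~\cite{Wang} proved that the error probability is exponentially small in the number of independent snapshots. Goenka, Keevash, and Przyby{\l}owski~\cite{GKP} recently studied the single-snapshot problem for random walks on vertex-transitive graphs.

\textbf{Rumor source obfuscation.}
Fanti et al.~\cite{Spy,Hiding} introduced \emph{adaptive diffusions}, in which the infected set is a ball around a ``virtual source'' that drifts away from the true one. A suitable drift hides the source essentially perfectly from a single snapshot. R\'acz and Richey~\cite{RR} showed that this guarantee does not survive repetition. For two independent snapshots, taken at times $t_1,t_2\ge2$, they proved that the least detection probability among adaptive diffusions lies between
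\begin{equation}\label{eq:RR2}
\frac{d-1}{d}\cdot\frac{2}{\min\{t_1,t_2\}}
\qquad\text{and}\qquad
\frac{d-1}{d}\cdot\frac{7}{\min\{t_1,t_2\}}.
\end{equation}
For $k\ge3$ snapshots of any adaptive diffusion they proved the lower bounds
\begin{equation}\label{eq:RRk}
\frac{(d-1)(d-2)}{d^2}
\qquad\text{and}\qquad
1-d\exp\Big(-\frac{(d-2)^2}{2d^2}\,k\Big).
\end{equation}
We know of no later improvement of these bounds. The main question left open in~\cite{RR} is whether a protocol outside this family can hide the source from several independent snapshots.

\textbf{Our results.}
The answer depends on how symmetric the protocol has to be. Suppose first that it treats all directions in $\T_d$ alike. Then we find the optimal constants in~\eqref{eq:RR2} and~\eqref{eq:RRk}, and we show that no protocol beats them, whatever the shape of its infected sets. Suppose instead that it treats all sources alike but may use labels on the edges. Then the source can be hidden, in the weak sense of a vanishing detection probability, from any $k=o(t^2)$ snapshots. In this case we determine the optimal detection probability up to constant factors, for all $k\ge2$, all observation times, and all infinite hyperbolic Cayley graphs.

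\subsection{Information diffusion and its symmetries}\label{sec:model}

Let $G$ be the Cayley graph of a group $\Gamma$ with respect to a finite symmetric generating set. Its vertex set is $\Gamma$, and $x$ is adjacent to $xa$ for each generator $a$. We write $e$ for the identity, $\delta$ for the graph distance, and $B_r(v)$ for the closed ball of radius $r$ around $v$.

As in~\cite{RR}, a \emph{diffusion} from a source $v^*$ is a random sequence of vertex sets $\{v^*\}=V_0\subseteq V_1\subseteq\cdots$ in which every vertex of $V_{t+1}\setminus V_t$ has a neighbor in $V_t$. Thus $V_t$ is connected and contained in $B_t(v^*)$. A \emph{protocol} specifies the law $\p_v$ of a diffusion from each vertex $v$. We consider two classes.
\begin{itemize}
\item A protocol is \emph{isotropic} if every automorphism $g$ of $G$ carries $\p_v$ to $\p_{gv}$, for all $v$.
\item A protocol is \emph{translation invariant} if this holds for the automorphisms $x\mapsto gx$, $g\in\Gamma$.
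\end{itemize}
Every adaptive diffusion is isotropic, and every isotropic protocol is translation invariant. We regard $\T_d$ as the Cayley graph of the free product of $d$ groups of order two. The generators then give a proper coloring of the edges, and the translations are the automorphisms that preserve it.

Some symmetry assumption is needed to make the problem nontrivial. If the virtual source moves deterministically toward a fixed end of $\T_d$, then $(d-1)^n$ different sources produce the same snapshot at time $2n$, and repeating the observation reveals nothing.

The adversary knows the protocol and the times $t_1,\dots,t_k\ge1$, and observes the snapshots $V^1_{t_1},\dots,V^k_{t_k}$ of $k$ independent diffusions from $v^*$. We also write $\p_v$ for their joint law when $v^*=v$. Following~\cite{Spy,RR}, we evaluate a protocol by its \emph{detection probability}
\[
D(t_1,\dots,t_k):=\p(\vml=v^*),
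\]
where $\vml$ is the maximum likelihood estimator (MLE), with ties broken uniformly at random. For a translation-invariant protocol this does not depend on $v^*$. It is also the best success probability of any estimator that commutes with translations (Lemma~\ref{lem:mle}).

\subsection{Results: isotropic diffusion on the regular tree}

We begin with two observations, where we close the gap in~\eqref{eq:RR2}.

\begin{theorem}[Two independent observations]\label{thm:two}
Let $d\ge3$.
\begin{enumerate}[(a)]
\item Every isotropic protocol on $\T_d$ satisfies, for all $t_1,t_2\ge1$,
\[
D(t_1,t_2)\ge\frac{d-1}{d}\cdot\frac{2t_1+2t_2+4}{(t_1+2)(t_2+2)}.
\]
\item There is an isotropic protocol $\cU^*$ on $\T_d$ that satisfies, for all $t_1,t_2\ge1$,
\[
D(t_1,t_2)\le\frac{d-1}{d}\Big(\frac2{t_1}+\frac2{t_2}\Big).
\]
\end{enumerate}
\end{theorem}

The ratio of the two bounds is $1+O(1/\min\{t_1,t_2\})$. For $t_1=t_2$, the constants $2$ and $7$ in~\eqref{eq:RR2} are therefore both replaced, asymptotically, by $4$.

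At even times $\cU^*$ agrees with the \emph{uniform protocol}, an adaptive diffusion from~\cite{Spy,RR}, and for two even times the bound in~(b) was computed in~\cite{RR}. Part~(a) shows that this value is asymptotically optimal. At odd times the uniform protocol is not optimal: by the appendix of~\cite{RR}, its detection probability is asymptotic to $\frac{d-1}{d}(\frac2{t_1}+\frac4{t_2})$ when $t_1$ is even and $t_2$ is odd. We remove this loss by changing its odd steps.

The same protocol is optimal for every larger number of observations. For $k\ge3$, let $s$ be the largest odd integer that is at most $k$, and define
\[
\beta_k:=1-d\,\p\big(\Bin(s,1/d)>s/2\big).
\]

\begin{theorem}[Three or more independent observations]\label{thm:multi}
Let $d\ge3$, $k\ge3$, and $t_1,\dots,t_k\ge1$.
\begin{enumerate}[(a)]
\item Every isotropic protocol on $\T_d$ satisfies $D(t_1,\dots,t_k)\ge\beta_k$.
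\item The protocol $\cU^*$ satisfies $D(t_1,\dots,t_k)\le\beta_k+C/\min_i t_i$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

We have $\beta_3=\beta_4=(d-1)(d-2)/d^2$. So the first bound in~\eqref{eq:RRk} is sharp, and a fourth snapshot does not improve it. The second bound is not sharp: by the standard binomial tail estimates, $1-\beta_k\le d\rho^k$ and $(1-\beta_k)^{1/k}\to\rho$, where
\[
\rho=\frac{2\sqrt{d-1}}{d}=\Big(1-\frac{(d-2)^2}{d^2}\Big)^{1/2}.
\]
The estimator behind part~(a) is essentially the one in~\cite{RR}, applied to the centers of the snapshots. It requires no knowledge of the protocol.

\subsection{Results: translation-invariant diffusion on hyperbolic graphs}

The bounds above come from the fact that independent diffusions tend to leave the source in different directions. A translation-invariant protocol can avoid this, and our last theorem determines how much it gains. Recall that $\Gamma$ is \emph{hyperbolic} if there is an integer $\kappa\ge1$ such that
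\begin{equation}\label{eq:hyp}
(x|z)_w\ge\min\{(x|y)_w,(y|z)_w\}-\kappa\qquad\text{for all }w,x,y,z\in\Gamma,
\end{equation}
where $(x|y)_w:=\frac12\big(\delta(w,x)+\delta(w,y)-\delta(x,y)\big)$. Besides $\T_d$, this covers many graphs with cycles, such as the Cayley graphs of surface groups of genus at least two.

\begin{theorem}[Any number of observations, without isotropy]\label{thm:hyp}
Let $G$ be a Cayley graph of an infinite hyperbolic group, and write
\[
\sigma:=\Big(\sum_{i=1}^k t_i^{-2}\Big)^{1/2}.
\]
There are constants $c,C>0$, depending only on $G$, for which the following hold.
\begin{enumerate}[(a)]
\item Every translation-invariant protocol satisfies, for all $k\ge2$ and $t_1,\dots,t_k\ge1$,
\[
D(t_1,\dots,t_k)\ge c\min\{1,\sigma\}.
\]
\item There is a translation-invariant protocol, in which $V_t$ is a ball of radius $t/2$ for every even $t$, that satisfies, for all $k\ge1$ and $t_1,\dots,t_k\ge1$,
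\[
D(t_1,\dots,t_k)\le C\sigma .
\]
\end{enumerate}
\end{theorem}

If all the times equal $t$, then $\sigma=\sqrt k/t$. On $\T_d$, part~(b) therefore answers the question of~\cite{RR} affirmatively, with a protocol that spreads as fast as adaptive diffusion. Part~(a) shows that its guarantee has the best possible order. In particular, the order $1/\min\{t_1,t_2\}$ in~\eqref{eq:RR2} requires neither a tree nor isotropy.

\subsection{Organization}

Section~\ref{sec:mle} collects facts about the MLE and defines $\cU^*$. Theorem~\ref{thm:multi} is proved in Section~\ref{sec:multi}, and Theorem~\ref{thm:two} in Section~\ref{sec:two}. Section~\ref{sec:hyp} proves Theorem~\ref{thm:hyp} and uses only Lemma~\ref{lem:mle} from the earlier sections. Section~\ref{sec:discussion} lists open questions.

\section{Maximum likelihood source estimation}\label{sec:mle}

\subsection{Equivariant estimators}

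An estimator is described by the probability $\phi(z,w)$ that it outputs the vertex $w$ on the observation $z$. Here $z$ ranges over the $k$-tuples of sets that have positive probability under some source. The estimator is \emph{equivariant} if $\phi(gz,gw)=\phi(z,w)$ for all $g\in\Gamma$. The next lemma is a standard mass transport argument.

\begin{lemma}\label{lem:mle}
For a translation-invariant protocol, every equivariant estimator is correct with probability at most $D(t_1,\dots,t_k)$. Equality holds if the estimator always outputs a maximizer of the likelihood.
\end{lemma}

\begin{proof}
Let $\phi$ and $\psi$ be equivariant, and suppose that $\psi$ always outputs a maximizer. Then $\psi(z,w)>0$ implies $\p_e(z)\le\p_w(z)$. Substituting $z=wz'$, we get
\[
\sum_z\p_e(z)\phi(z,e)
\le\sum_{z,w}\p_w(z)\phi(z,e)\psi(z,w)
=\sum_{z',w}\p_e(z')\phi(z',w^{-1})\psi(z',e)
=\sum_{z'}\p_e(z')\psi(z',e).
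\]
The MLE is equivariant. Taking it as $\psi$ gives the first claim, and taking it as $\phi$ then gives the second.
\end{proof}

All estimators below are equivariant. Whenever a rule does not specify an output, we let it output a uniformly random vertex of the first snapshot.

\subsection{The center of a snapshot}\label{sec:center}

Until the end of Section~\ref{sec:two} we work on $\T_d$, viewed as a metric tree with edges of length one. A general diffusion has no virtual source. In its place we use the \emph{center} $c_t$ of $V_t$, the common midpoint of the longest paths in $V_t$. It is a vertex or the midpoint of an edge.

Let $h_t:=\delta(v^*,c_t)$, and let $2r$ be the diameter of $V_t$. Every vertex of $V_t$ is within distance $r$ of $c_t$, so $h_t\le r$. One of the two endpoints of a longest path is at distance $h_t+r$ from $v^*$, so $h_t+r\le t$. Hence every diffusion satisfies
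\begin{equation}\label{eq:range}
0\le h_t\le t/2 .
\end{equation}

Under an isotropic protocol, $c_t$ is conditionally uniform, given $h_t$, among the points at distance $h_t$ from $v^*$. We may therefore realize the centers $c^1,\dots,c^k$ of the $k$ snapshots as follows: $c^i$ is the point at distance $h^i$ along a uniformly random nonbacktracking ray from $v^*$, and the $k$ rays and the $k$ distances are all independent.

\subsection{The protocol $\cU^*$}

Let $H_1=1$. Given $H_1,\dots,H_n$, let $H_{n+1}=H_n+1$ with probability $H_n/(n+1)$, and let $H_{n+1}=H_n$ otherwise. This is the chain that drives the uniform protocol. By induction, $H_n$ is uniform on $\{1,\dots,n\}$, because $\frac1n\big(\frac{h-1}{n+1}+\frac{n+1-h}{n+1}\big)=\frac1{n+1}$.

Choose independently a uniformly random ray from $v^*$. Let $c_t$ be the point on it at distance $h_t$ from $v^*$, where
\[
h_0=0,\qquad h_{2n-1}=H_n-\tfrac12,\qquad h_{2n}=H_n .
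\]
The protocol $\cU^*$ takes $V_t$ to be the set of vertices within distance $t/2$ of $c_t$. It differs from the uniform protocol in one respect: when the virtual source stays put, the odd step spreads the rumor toward the source instead of pausing.

Since $\delta(c_t,c_{t+1})=\frac12$, we have $V_t\subseteq V_{t+1}$, and every vertex of $V_{t+1}$ is within distance $t/2+1$ of $c_t$. Distances from $c_t$ to vertices lie in $t/2+\mathbb Z$. So a vertex of $V_{t+1}\setminus V_t$ is at distance exactly $t/2+1$ from $c_t$, and it has a neighbor in $V_t$. Thus $\cU^*$ is a protocol. It is isotropic, and $c_t$ is the center of $V_t$.

For the $i$th snapshot, $h^i$ is uniform on
\[
\cH_i:=(t_i/2+\mathbb Z)\cap(0,t_i/2],\qquad\text{where}\quad M_i:=|\cH_i|=\lceil t_i/2\rceil .
\]
Call a vertex $v$ \emph{feasible} if $0<\delta(v,c^i)\le t_i/2$ for all $i$. Other vertices have likelihood zero. There are $d(d-1)^{\lceil h\rceil-1}$ points at distance $h>0$ from a vertex, so a feasible $v$ has likelihood
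\[
\prod_{i=1}^k\frac{1}{M_i\,d\,(d-1)^{\lceil\delta(v,c^i)\rceil-1}} .
\]
The difference $\lceil\delta(v,c^i)\rceil-\delta(v,c^i)$ does not depend on $v$. Consequently, for times of any parity,
\begin{equation}\label{eq:mle}
\text{the likelihood is maximized exactly at the feasible minimizers of }\ \sum_{i=1}^k\delta(v,c^i),
\end{equation}
where the minimum is taken over feasible vertices.

\section{Isotropic diffusion with $k\ge3$ independent observations}\label{sec:multi}

Since $s$ is odd, the points $c^1,\dots,c^s$ have a unique \emph{median} $m$ in the metric tree. It is characterized by the property that each component of $\T_d\setminus\{m\}$ contains fewer than $s/2$ of them. The median finds the source with probability at least $\beta_k$ under every isotropic protocol. Under $\cU^*$ it also maximizes the likelihood, except on an event of small probability.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
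Consider the first $s$ rays. Let $\Lambda$ be the largest $\ell\ge0$ such that some vertex at distance $\ell$ from $v^*$ lies on more than $s/2$ of them. Two different neighbors of $v^*$ cannot both have this property, so $\p(\Lambda=0)=\beta_k$. If $\Lambda=0$, then $m=v^*$. Part~(a) follows from Lemma~\ref{lem:mle}, applied to the estimator that outputs $m$ whenever $m$ is a vertex.

For part~(b), we first bound $\Lambda$. Let $\ell\ge1$ and $p:=1/(d(d-1)^{\ell-1})\le2^{1-\ell}/3$, so that $4p(1-p)\le8/9$. A union bound and the Chernoff bound give
\[
\p(\Lambda\ge\ell)\le p^{-1}\big(4p(1-p)\big)^{s/2}\le8\sqrt p\,(8/9)^{(s-3)/2}.
\]
Summing over $\ell$ gives
\begin{equation}\label{eq:Lambda}
\E\Lambda\le16\,(8/9)^{(s-3)/2}.
\end{equation}

Next, $m$ minimizes the sum of the distances to all $k$ centers, also when $k=s+1$. To see this, let $x\ne m$. At least $(s+1)/2\ge k/2$ centers lie outside the component of $\T_d\setminus\{m\}$ that contains $x$. Moving from $m$ to $x$ increases the distance to each of these by $\delta(m,x)$, and it decreases the distance to any other center by at most that amount.

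Let $\widetilde v$ equal $m$ if $m$ is a feasible vertex, and $\vml$ otherwise. By~\eqref{eq:mle}, $\widetilde v$ always maximizes the likelihood. Lemma~\ref{lem:mle} therefore gives $D(t_1,\dots,t_k)=\p(\widetilde v=v^*)$.

Let $y$ be the vertex at distance $\Lambda$ from $v^*$ that lies on more than $s/2$ of the first $s$ rays, and consider the event
\[
E:=\{\Lambda<h^i\le t_i/2-\Lambda\ \text{ for all }i\le k\}.
\]
We claim that $m=y$ on $E$. If $y\ne v^*$, the component of $\T_d\setminus\{y\}$ that contains $v^*$ contains only centers whose rays miss $y$, and fewer than $s/2$ of the first $s$ rays do so. Every component that does not contain $v^*$ contains fewer than $s/2$ of $c^1,\dots,c^s$, by the maximality of $\Lambda$. This proves the claim. Moreover, $y$ is feasible on $E$, since
\[
0<h^i-\Lambda\le\delta(y,c^i)\le h^i+\Lambda\le t_i/2 .
\]
Thus, on $E$, we have $\widetilde v=v^*$ only if $\Lambda=0$.

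Finally, $h^i$ is independent of $\Lambda$, and the event $E$ excludes at most $2\Lambda$ of its $M_i\ge t_i/2$ values. By~\eqref{eq:Lambda},
\[
D(t_1,\dots,t_k)\le\beta_k+\p(E^c)\le\beta_k+\frac{64\,k\,(8/9)^{(s-3)/2}}{\min_i t_i}.
\]
The numerator is bounded by an absolute constant, since $s\ge k-1$.
\end{proof}

\section{Isotropic diffusion with two independent observations}\label{sec:two}

Let $A$ be the event that the two rays begin with different edges. It has probability $(d-1)/d$ and is independent of $(h^1,h^2)$. On $A$ the source lies on the segment between the two centers. R\'acz and Richey choose uniformly among the candidates on this segment and bound their number in the worst case. We choose the most likely position, which leads to a max-convolution.

\subsection{Source detection}

The following inequality is a consequence of a stronger theorem of Gon\c{c}alves and Radchenko~\cite[Theorem~1]{GR}. We give a short direct proof. Its first step is the rearrangement argument of~\cite[Lemma~2.2]{BIKM}.

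\begin{lemma}\label{lem:maxconv}
Let $p$ and $q$ be probability vectors on $\{0,\dots,n_1\}$ and $\{0,\dots,n_2\}$, and let $n=n_1+n_2$. Then
\[
\sum_{m=0}^{n}\max_{i+j=m}p_iq_j\ge\frac{n+1}{(n_1+1)(n_2+1)}.
\]
\end{lemma}

\begin{proof}
Let $r_m:=\max_{i+j=m}p_iq_j$, and let $p^*,q^*,r^*$ be the nonincreasing rearrangements, indexed from $0$. The sets $\{a:p_a\ge p_i^*\}$ and $\{b:q_b\ge q_j^*\}$ have at least $i+1$ and $j+1$ elements. Their sumset thus has at least $i+j+1$ elements, which shows that $r^*_{i+j}\ge p_i^*q_j^*$. Define
\[
\pi(i,j):=\frac{\binom{n_1}{i}\binom{n_2}{j}}{\binom{n}{i+j}}
=(n+1)\int_0^1\binom{n_1}{i}\binom{n_2}{j}u^{i+j}(1-u)^{n-i-j}\,du .
\]
By Vandermonde's identity, $\sum_{i+j=m}\pi(i,j)=1$ for each $m$. Hence
\begin{equation}\label{eq:beta}
\sum_m r_m\ge\sum_{i,j}\pi(i,j)\,p_i^*q_j^*=(n+1)\int_0^1f_1(u)f_2(u)\,du,
\end{equation}
where $f_1(u):=\E\,p^*_{\Bin(n_1,u)}$ and $f_2(u):=\E\,q^*_{\Bin(n_2,u)}$. Both functions are nonincreasing, and their integrals are $1/(n_1+1)$ and $1/(n_2+1)$. Chebyshev's integral inequality completes the proof.
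\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Let $n_i:=\lfloor t_i/2\rfloor$, and let $p$ and $q$ be the laws of $\lfloor h^1\rfloor$ and $\lfloor h^2\rfloor$. By~\eqref{eq:range}, they are supported on $\{0,\dots,n_1\}$ and $\{0,\dots,n_2\}$. For each $0\le m\le n_1+n_2$, fix an index $i(m)$ that maximizes $p_iq_{m-i}$. The estimator lists the vertices $w_0,\dots,w_m$ of the closed segment from $c^1$ to $c^2$ in order, and outputs $w_{i(m)}$.

On $A$ we have $m=\lfloor h^1\rfloor+\lfloor h^2\rfloor$ and $v^*=w_{\lfloor h^1\rfloor}$. Given $A$, the estimator is therefore correct with probability $\sum_m p_{i(m)}q_{m-i(m)}$. Lemmas~\ref{lem:mle} and~\ref{lem:maxconv} give
\[
D(t_1,t_2)\ge\frac{d-1}{d}\Big(1-\frac{n_1}{n_1+1}\cdot\frac{n_2}{n_2+1}\Big)
\ge\frac{d-1}{d}\Big(1-\frac{t_1}{t_1+2}\cdot\frac{t_2}{t_2+2}\Big),
\]
which is the stated bound.
\end{proof}

The proof has two refinements. First, for an adaptive diffusion with $t_1,t_2\ge2$ we have $h^i\ge1$, so Lemma~\ref{lem:maxconv} applies with $n_i-1$ in place of $n_i$. The resulting bound $\frac{d-1}{d}\cdot\frac{n_1+n_2-1}{n_1n_2}$ is at least the lower bound in~\eqref{eq:RR2} for all such times.

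Second, if $t_1=t_2$, the adversary need not know the protocol. It can output $w_i$ with probability $\pi(i,m-i)$. Since $p=q$, the identity in~\eqref{eq:beta} shows that its success probability given $A$ is $(n+1)\int_0^1(\E\,p_{\Bin(n_1,u)})^2\,du$. The Cauchy--Schwarz inequality then gives the same bound.

\subsection{Source obfuscation}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
We condition on $A$, as in the even case treated in~\cite{RR}.

Suppose that $A$ holds. Then $v^*$ is a feasible vertex on the segment from $c^1$ to $c^2$. By~\eqref{eq:mle}, the MLE is uniform among the feasible vertices of this segment. These correspond bijectively to the pairs $(x,y)\in\cH_1\times\cH_2$ with $x+y=h^1+h^2$. A value of the sum that has $r$ such representations occurs with probability $r/(M_1M_2)$, and the MLE is then correct with probability $1/r$. The sum takes $M_1+M_2-1$ values, so
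\[
\p(\vml=v^*\mid A)=\frac{M_1+M_2-1}{M_1M_2}.
\]

Suppose now that $A$ fails, and let $x$ be the neighbor of $v^*$ that lies on both rays. Say that $h^1\le h^2$, the other case being symmetric. In each of the following cases, some feasible vertex has a strictly smaller sum of distances than $v^*$, so the MLE is wrong.
\begin{enumerate}[(1)]
\item If $h^2>1$ and $h^1\ne1$, take $x$. Its distances to the centers are $|h^1-1|\in(0,h^1]$ and $h^2-1\in(0,h^2)$.
\item If $h^2>1$, $h^1=1$, and $h^2\ne2$, take the vertex that follows $x$ on the second ray. Its distances to the centers are $1=h^1$ and $|h^2-2|\in(0,h^2)$.
\end{enumerate}
So the MLE can be correct only if $\max\{h^1,h^2\}\le1$ or $\{h^1,h^2\}=\{1,2\}$. If one of the times is odd, this leaves a single pair in $\cH_1\times\cH_2$. If both are even, it leaves at most three pairs. For each of those three, $x$ has a neighbor that is neither $v^*$ nor a center, because $d\ge3$, and this neighbor ties with $v^*$. In all cases, $\p(\vml=v^*\mid A^c)\le3/(2M_1M_2)$. Since $3/2\le d-1$, we conclude that
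\[
D(t_1,t_2)\le\frac{d-1}{d}\cdot\frac{M_1+M_2-1}{M_1M_2}+\frac1d\cdot\frac{3}{2M_1M_2}
\le\frac{d-1}{d}\Big(\frac1{M_1}+\frac1{M_2}\Big).
\]
It remains to recall that $M_i\ge t_i/2$.
\end{proof}

\section{Translation-invariant diffusion on hyperbolic graphs}\label{sec:hyp}

From now on $\Gamma$ is an infinite hyperbolic group. Besides~\eqref{eq:hyp}, we use two classical facts.
\begin{itemize}
\item $\Gamma$ has finitely many conjugacy classes of finite subgroups~\cite[III.$\Gamma$.3.2]{BH}. In particular, the orders of its finite subgroups are bounded by some $F<\infty$.
\item $\Gamma$ contains an element of infinite order~\cite[III.$\Gamma$.2.22]{BH}.
\end{itemize}

Both halves of the proof use the Hellinger distance, whose role in estimation is classical~\cite{LeCam}. For a translation-invariant protocol, let $P_v^t$ be the law of $V_t$ under $\p_v$, and set
\[
\eta_t(g):=\Big\|\sqrt{P_g^t}-\sqrt{P_e^t}\Big\|_2,
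\qquad\text{so that}\qquad
\sum_z\sqrt{P_g^t(z)P_e^t(z)}=1-\tfrac12\eta_t(g)^2 .
\]
Invariance and the triangle inequality give
\begin{equation}\label{eq:length}
\eta_t(g^{-1})=\eta_t(g),\qquad\eta_t(gg')\le\eta_t(g)+\eta_t(g').
\end{equation}
We also use three standard properties of the Hellinger distance in this normalization. It bounds the total variation distance, it does not increase when the same map is applied to both measures, and its square is subadditive over products.

\subsection{Source detection}

The proof of Theorem~\ref{thm:hyp}(a) has three steps. First, two snapshots give a list of $O(t)$ candidates that contains the source with constant probability. Next, the existence of this list forces the number of sources within Hellinger distance $\varepsilon$ of the true one to be $O(1+\varepsilon t)$. Finally, this count shows that the remaining snapshots eliminate most of the list.

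Fix a translation-invariant protocol. Without isotropy, the source need not lie near a geodesic between the two snapshots. We show that a fixed right translate $v^*u$ of the source does, with constant probability. The choice of $u$ as a minimizer of the mean distance follows Delzant and Steenbock~\cite{DS}. A counterpart of the lemma for product sets, also with a loss linear in the radius, is due to Saks and Yehuda~\cite{SY}.

\begin{lemma}\label{lem:list}
Let $K:=4|B_{6\kappa+1}(e)|$, let $t\ge1$, and let $X$ be a uniformly random vertex of $V_t$. There are sets $\cL_t(x,y)\subseteq\Gamma$ such that, for all $g,v,x,y\in\Gamma$,
\[
\cL_t(gx,gy)=g\,\cL_t(x,y),\qquad|\cL_t(x,y)|\le Kt,\qquad\p_v\big(v\in\cL_t(X,y)\big)\ge\tfrac13 .
\]
\end{lemma}

\begin{proof}
Let $\Phi(w):=\E_e\,\delta(w,X)$. Since $\Phi(e)\le t$ and $\Phi(w)\ge\delta(e,w)-t$, the function $\Phi$ attains its minimum at some $u\in B_{2t}(e)$. Define
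\[
\cL_t(x,y):=\{w\in\Gamma:\ (x|y)_{wu}<4\kappa\ \text{ and }\ \delta(wu,x)\le3t\}.
\]
The first property is immediate.

For the second, fix a geodesic from $x$ to $y$. Let $w\in\cL_t(x,y)$ and $a:=wu$. Since $(a|y)_x\le\min\{\delta(x,y),\delta(x,a)\}$, the geodesic has a vertex $b$ with $\delta(x,b)=\lfloor(a|y)_x\rfloor\le3t$. We have $(y|b)_x=\delta(x,b)$, so~\eqref{eq:hyp} gives $(a|b)_x\ge\delta(x,b)-\kappa$. Therefore
\[
\delta(a,b)\le\delta(x,a)-\delta(x,b)+2\kappa\le\delta(x,a)-(a|y)_x+2\kappa+1=(x|y)_a+2\kappa+1\le6\kappa+1 .
\]
There are at most $3t+1\le4t$ choices of $b$, and $a$ determines $w$. Hence $|\cL_t(x,y)|\le Kt$.

For the third property we may take $v=e$, by invariance. Then $\delta(u,X)\le3t$ always, so we must show that
\[
p:=\p_e\big((X|y)_u\ge4\kappa\big)\le\tfrac23 .
\]
If $\delta(u,y)<4\kappa$, then $p=0$. Otherwise, let $u'$ be the vertex at distance $4\kappa$ from $u$ on a geodesic from $u$ to $y$. If $(x|y)_u\ge4\kappa$, then $(x|u')_u\ge3\kappa$ by~\eqref{eq:hyp}, which means that $\delta(u',x)\le\delta(u,x)-2\kappa$. Every other $x$ satisfies $\delta(u',x)\le\delta(u,x)+4\kappa$. By the choice of $u$,
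\[
0\le\Phi(u')-\Phi(u)\le-2\kappa p+4\kappa(1-p),
\]
and so $p\le2/3$.
\end{proof}

\begin{lemma}\label{lem:sep}
There is a constant $\gamma>0$, depending only on $G$, such that every set $S\subseteq\Gamma$ with $2F\le|S|\le Kt$ satisfies
\[
\frac1{|S|}\sum_{g\in S}\eta_t(g)^2\ge\gamma\,\frac{|S|^2}{t^2}.
\]
\end{lemma}

\begin{proof}
Let $N_\varepsilon:=\{g:\eta_t(g)\le\varepsilon\}$. For $g\in N_{1/6}$, the laws of $X$ under $\p_e$ and $\p_g$ are within $1/6$ in total variation. Thus
\[
\p_e\big(g\in\cL_t(X,e)\big)\ge\p_g\big(g\in\cL_t(X,e)\big)-\tfrac16\ge\tfrac16 .
\]
Summing over $g$ and using $|\cL_t(X,e)|\le Kt$ gives $|N_{1/6}|\le6Kt$.

We claim that
\begin{equation}\label{eq:ball}
|N_\varepsilon|\le\max\{F,\,216K\varepsilon t\}\qquad\text{for }0<\varepsilon\le\tfrac16 .
\end{equation}
The set $N:=N_\varepsilon$ is finite and symmetric, and it contains $e$. If it generates a finite subgroup, then $|N|\le F$. Otherwise, for every $j\ge0$ there is an element $g_j$ of word length exactly $3j$ with respect to $N$. The elements of $g_jN$ have word lengths between $3j-1$ and $3j+1$, so these sets are disjoint. Let $r:=\lfloor1/(6\varepsilon)\rfloor\ge1/(12\varepsilon)$. By~\eqref{eq:length}, we have $g_jN\subseteq N_{1/6}$ whenever $3j+1\le r$, and there are at least $r/3$ such $j$. Hence $|N|\le18Kt/r\le216K\varepsilon t$, which proves~\eqref{eq:ball}.

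Now take $\varepsilon:=|S|/(432Kt)$. By~\eqref{eq:ball}, $|N_\varepsilon|\le|S|/2$. So the average of $\eta_t^2$ over $S$ is at least $\varepsilon^2/2$, and we may take $\gamma=\frac12(432K)^{-2}$.
\end{proof}

In the last step we sample from the list with weights given by the square root of the likelihood. This device is familiar from Bayesian statistics~\cite{WH}.

\begin{proof}[Proof of Theorem~\ref{thm:hyp}(a)]
Order the snapshots so that $t_1\le\dots\le t_k$. Pick independent uniformly random vertices $X_1$ and $X_2$ from the first two, and set
\[
\cL:=\cL_{t_1}(X_1,X_2),\qquad L(w):=\prod_{i=3}^kP_w^{t_i}\big(V^i_{t_i}\big).
\]
The estimator outputs $w\in\cL$ with probability proportional to $\sqrt{L(w)}$. (For $k=2$ the product is empty, and the choice is uniform.) It is equivariant, so by Lemma~\ref{lem:mle} it suffices to bound its success probability when $v^*=e$.

Since $X_1$ and $X_2$ are independent, Lemma~\ref{lem:list} gives $\p_e(e\in\cL)\ge1/3$. Condition on a value of $\cL$ that contains $e$. The other snapshots are independent of $\cL$, and $L(e)>0$ almost surely. By Jensen's inequality, the conditional success probability is
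\[
\E_e\bigg[\Big(\sum_{w\in\cL}\sqrt{L(w)/L(e)}\Big)^{-1}\bigg]
\ge\bigg(\sum_{w\in\cL}\prod_{i=3}^k\Big(1-\tfrac12\eta_{t_i}(w)^2\Big)\bigg)^{-1}\ge\frac1Z,
\]
where
\[
Z:=\sum_{w\in\cL}\exp\big(-Q(w)/2\big),\qquad Q(w):=\sum_{i=3}^k\eta_{t_i}(w)^2 .
\]

We bound $Z$ in two ways. First, $Z\le|\cL|\le Kt_1$. Second, let $\tau^2:=\sum_{i=3}^kt_i^{-2}$, and enumerate $\cL$ as $w_1,w_2,\dots$ in nondecreasing order of $Q$. If $2F\le a\le|\cL|$, then $a\le Kt_i$ for every $i$. Lemma~\ref{lem:sep} therefore applies to $\{w_1,\dots,w_a\}$ at each of the times, and
\[
Q(w_a)\ge\frac1a\sum_{b=1}^aQ(w_b)\ge\gamma a^2\tau^2 .
\]
For $k\ge3$ it follows that
\[
Z\le2F+\int_0^\infty\exp\big(-\gamma\tau^2x^2/2\big)\,dx=2F+\frac1\tau\sqrt{\frac{\pi}{2\gamma}} .
\]
Together the two bounds give, for all $k\ge2$,
\[
D(t_1,\dots,t_k)\ge c'\max\big\{1/t_1,\ \min\{1,\tau\}\big\},
\]
where $c'>0$ depends only on $G$. Since $\sigma\le\sqrt2/t_1+\tau$, the maximum is at least $\frac13\min\{1,\sigma\}$.
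\end{proof}

\subsection{Source obfuscation}

We keep the balls of adaptive diffusion, but every diffusion from a given source now sends its virtual source along the same route. Reusing routes as a defense against repeated observation also appears, in a different model, in Dandelion++~\cite{Dandelion}. The speed along the route is random, with a density that vanishes at both ends of its range. As a result, shifting the source along the route changes the law of a snapshot by only $O(1/t)$ in Hellinger distance.

\begin{proof}[Proof of Theorem~\ref{thm:hyp}(b)]
Fix $g\in\Gamma$ of infinite order, and a word of length $\ell$ in the generators that represents it. On $\T_d$ we may take the product of two distinct generators. Let $U$ have density $30u^2(1-u)^2$ on $[0,1]$. Given $U$, let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $U$, and put $J_n:=\xi_1+\dots+\xi_n$. Each diffusion draws these variables afresh.

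Define a path $v^*=w_0,w_1,\dots$ in blocks of $\ell$ steps. During the $n$th block the path follows the word for $g$ if $\xi_n=1$, and stays put otherwise. Thus $w_{\ell n}=v^*g^{J_n}$. Set
\[
V_{2m}:=B_m(w_m),\qquad V_{2m+1}:=B_m(w_m)\cup B_m(w_{m+1}).
\]
Since $\delta(w_m,w_{m+1})\le1$, we have
\[
B_m(w_m)\subseteq V_{2m+1}\subseteq B_{m+1}(w_m)
\qquad\text{and}\qquad
B_m(w_{m+1})\subseteq V_{2m+1}\subseteq B_{m+1}(w_{m+1}).
\]
So this defines a protocol, and it is translation invariant.

We next bound $\eta_t(g)$. Let $n:=\lfloor t/(2\ell)\rfloor$. The set $V_t$ is determined by $w_{\ell n}$ and $\xi_{n+1}$. Hence $P_e^t$ and $P_g^t$ are the images, under one map, of the laws of $(J_n,\xi_{n+1})$ and $(J_n+1,\xi_{n+1})$. A beta integral gives, for $0\le j\le n$,
\[
f(j):=\p(J_n=j,\ \xi_{n+1}=1)=30\,\frac{(j+1)(j+2)(j+3)(n-j+1)(n-j+2)}{(n+1)(n+2)\cdots(n+6)} .
\]
Set $f(-1)=f(n+1)=0$. By symmetry, $\p(J_n=j,\ \xi_{n+1}=0)=f(n-j)$. Therefore
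\begin{equation}\label{eq:shift}
\eta_t(g)^2\le2\sum_{j=0}^{n+1}\Big(\sqrt{f(j)}-\sqrt{f(j-1)}\Big)^2 .
\end{equation}
For $0\le j\le n$, put $\mu_j:=\min\{j+1,n-j+1\}$. The formula for $f$ gives
\[
f(j)\le\frac{60\,\mu_j^2}{(n+1)^3},
\qquad
\Big|1-\frac{f(j-1)}{f(j)}\Big|=\Big|1-\Big(1-\frac3{j+3}\Big)\Big(1+\frac2{n-j+1}\Big)\Big|\le\frac3{\mu_j}.
\]
Since $(\sqrt a-\sqrt b)^2\le a(1-b/a)^2$, each term in~\eqref{eq:shift} with $j\le n$ is at most $540/(n+1)^3$. The last term is $f(n)\le60/(n+1)^3$. Using $n+1>t/(2\ell)$, we obtain
\begin{equation}\label{eq:eta}
\eta_t(g)^2\le\frac{1200}{(n+1)^2}\le\Big(\frac{70\,\ell}{t}\Big)^2 .
\end{equation}

Finally, we turn the MLE into a test between the sources $e$ and $g$. Let $R:=\{g^j:j\le0\}$. As $g$ has infinite order, $g^{-1}R=R\setminus\{e\}$. Equivariance gives $\p_g(\vml\in R)=\p_e(\vml\in R\setminus\{e\})$, and hence
\[
D(t_1,\dots,t_k)=\p_e(\vml\in R)-\p_g(\vml\in R).
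\]
The right side is at most the total variation distance between the joint laws of the snapshots under $e$ and under $g$. By~\eqref{eq:eta},
\[
D(t_1,\dots,t_k)\le\Big(\sum_{i=1}^k\eta_{t_i}(g)^2\Big)^{1/2}\le70\,\ell\,\sigma .\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Three snapshots defeat adaptive diffusion on $\T_d$ because it is isotropic, and no isotropic protocol escapes this. Edge labels raise the number of snapshots that the adversary needs to order $t^2$. They do not restore the exponentially small detection probability available against one snapshot: under any translation-invariant protocol, two snapshots already give a detection probability of order at least $1/t$.

Several questions remain. Theorem~\ref{thm:hyp} gives the order of the optimal detection probability but not its leading constant, even for $k=2$ on $\T_d$. The estimator in its proof uses the protocol, and we do not know how well an adversary can do with only partial knowledge of it.

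It would also be interesting to go beyond hyperbolic graphs. Our lower bound uses hyperbolicity only through Lemma~\ref{lem:list} and the bound on finite subgroups, so the main task is to find the shortest possible list of candidates in other groups. Finally, on an irregular network the local geometry can itself serve as a system of labels. This suggests asking which irregular networks admit a local protocol that withstands many independent snapshots.

\end{document}
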